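# Optimal knots and knot-invariant priors for the Bayesian quantile smoothing spline

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cai and Sun (2021) left open how the number and positions of the knots of a Bayesian quantile smoothing spline should be chosen. Under the Gaussian prior, added knots do not change the posterior. We study the question for the $L_1$ penalty, where they do, through the worst-case posterior contraction rate over curves whose slope has bounded variation. Rates are measured in Huber loss at the design points. Our upper bounds assume asymmetric Laplace errors with unknown scale, while our lower bounds need only a bounded error density and a finite variance. There are three findings. Firstly, with $N$ equally spaced observations and a Pareto prior on the smoothing parameter, no deterministic choice of the number, positions and weights of the knots gives a rate faster than $N^{-15/38}$, and about $N^{5/19}$ equally spaced knots attain it. The minimax rate is $N^{-2/5}$. Secondly, integrated Lévy priors are unaffected by unobserved knots. Under a weak moment condition, such a prior attains $N^{-2/5}$ uniformly over designs if and only if it is locally of Cauchy type. Thirdly, with a Pareto prior on its scale, a symmetric Lévy prior of this kind with regular variation index $\alpha$ attains $N^{-2/5}$ uniformly over equally spaced designs with replicates if and only if $0<\alpha<2$.

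## 1. Introduction

Quantile regression (Koenker & Bassett, 1978) estimates the $p$th conditional quantile of a response through the check function $\rho_p(u)=u\{p-1(u<0)\}$. For a curve $f$ on $[0,1]$, Koenker et al. (1994) defined the quantile smoothing spline by

$$\min_f\Big\{\sum_{i=1}^N\rho_p(y_i-f(x_i))+\eta\,\mathrm{TV}(f')\Big\},\tag{1}$$

where TV denotes total variation. The natural parameter sets for (1) are

$$\mathcal U(V)=\Big\{a_0+a_1x+\int_0^1(x-t)_+\,d\mu(t):\ |a_0|+|a_1|+|\mu|([0,1])\le V\Big\}.\tag{2}$$

They contain smooth curves as well as curves with kinks. The minimax rate over $\mathcal U(V)$ is $N^{-2/5}$, and the constrained form of (1) attains it (Madrid Padilla & Chatterjee, 2022). In mean regression, linear smoothers attain only $N^{-3/8}$ (Donoho & Johnstone, 1998).

Bayesian versions use the asymmetric Laplace distribution (ALD), following Yu and Moyeed (2001). Its density is

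$$p(1-p)\,\sigma\exp\{-\sigma\rho_p(y-z)\}.\tag{3}$$

Thompson et al. (2010) combined (3) with the Gaussian prior that corresponds to the penalty $\int(f'')^2$. Cai and Sun (2021) made $\sigma$ random, recommended a scaled Pareto prior for the smoothing parameter, and allowed knots at which nothing is observed. They showed that such knots preserve the form of the posterior, and asked how many to use and where to put them.

The Gaussian prior is the law of a single process on $[0,1]$ (Wahba, 1978). For a given hyperprior, added knots therefore leave the posterior of the curve unchanged. This is false for the prior that corresponds to (1), whose slope changes are independent Laplace variables. Lassas and Siltanen (2004) showed that total variation priors can turn Gaussian when the grid is refined, and Faulkner and Minin (2018) found empirically that Laplace differences adapt less well than horseshoe differences. Two questions follow. What is the best choice of knots for the Bayesian version of (1)? Which priors with independent slope changes are both unaffected by knots and rate optimal?

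Several contraction results are related. Castillo et al. (2015) showed that the Laplace posterior for a sparse vector is worse than its mode. For spatially inhomogeneous Besov classes, Gaussian priors are suboptimal (Agapiou & Wang, 2024), suitably rescaled Laplace wavelet priors can be optimal (Agapiou et al., 2021), and heavy-tailed series priors are optimal up to logarithms (Agapiou & Castillo, 2024; Agapiou et al., 2025). Lévy processes have been proposed as priors that are stable under grid refinement (Hosseini, 2017; Markkanen et al., 2019; Chada et al., 2019), with theory on well-posedness and discretisation. Reiß and Schmidt-Hieber (2020) obtained rates for compound Poisson priors in boundary recovery. To our knowledge, neither the exact effect of the knots nor a characterisation of the rate-optimal Lévy spline priors appears in this literature.

The paper is arranged as follows. Section 2 finds the optimal knots for the $L_1$ prior on an equally spaced design. Section 3 gives necessary and sufficient conditions for Lévy priors. All upper bounds assume that the errors follow (3). Section 4 offers comments, and the proofs are in the appendices.

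## 2. Bayesian $L_1$ quantile smoothing spline

### 2.1. Prior specification and loss

Let $y_i=f_0(x_i)+e_i$, $i=1,\dots,N$, where the fixed points $x_i\in[0,1]$ are not all equal. A design is *regular* if it consists of the points $j/n$, $j=1,\dots,n$, each repeated $w$ times, with $n\ge2$ and $N=nw$. The errors are i.i.d., and their law and $p$ do not change with $N$. We use one of two conditions, of which the second implies the first.

**Condition E1.** The errors have a bounded density, a finite variance and $p$th quantile zero.

**Condition E2.** The errors have the density (3) with $z=0$ and an unknown $\sigma=\sigma_0$.

The likelihood is always (3). All priors have the form

$$f(x)=\theta_0+\theta_1x+\tau X(x),\qquad X(x)=\int_0^xL(t)\,dt,\tag{4}$$

where the slope process $L$ has independent increments. The prior on $\theta=(\theta_0,\theta_1)$ is flat, and $\sigma$ has a proper prior with a positive continuous density. The parameter $\tau$ either equals one or has the scaled Pareto density

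$$\pi(\tau)=\tau_0/(\tau_0+\tau)^2,\qquad\tau>0,\tag{5}$$

with $\tau_0$ fixed. In the latter case $1/\tau$ is also scaled Pareto. The components $\theta,\sigma,\tau,L$ are independent. The posterior is proper for almost every $y$, because integrating the likelihood over $\theta$ gives a constant multiple of the density of the least squares residuals.

As in Madrid Padilla and Chatterjee (2022), we use a Huber loss,

$$d^2(f,g)=\frac1N\sum_{i=1}^NH(f(x_i)-g(x_i)),\qquad H(u)=\begin{cases}u^2,&|u|\le1,\\2|u|-1,&|u|>1.\end{cases}$$

Since $\sqrt H$ is subadditive, $d$ is a pseudo-metric. Its balls $B(g,\epsilon)=\{f:d(f,g)\le\epsilon\}$ are convex. Under Condition E2, $d^2(f,f_0)$ is comparable to the excess expected check loss. We say that the posterior *contracts at rate* $\epsilon_N$ if for every $V$ there is a constant $C$ with

$$\sup_{f_0\in\mathcal U(V)}E_{f_0}\Pi\{d(f,f_0)>C\epsilon_N\mid y\}\to0.\tag{6}$$

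### 2.2. The number and positions of the knots

Take knots $t_1,\dots,t_M\in[0,1]$, weights $b_1,\dots,b_M>0$ and independent variables $u_j$ with density $e^{-|u|}/2$. The $L_1$ prior is (4) with

$$X(x)=\sum_{j=1}^Mb_ju_j(x-t_j)_+.\tag{7}$$

The knots need not be observed. If they include the design points and all $b_j=1$, the posterior mode given $(\sigma,\tau)$ solves (1) with $\eta=1/(\sigma\tau)$. Define

$$\epsilon_{N,M}=\min\{M^{1/12}N^{-5/12},\ N^{-3/8}\}.$$

**Theorem 2.1 (Lower bound).** *Assume Condition E1, $x_i=i/N$ and the prior given by (4), (5) and (7). For every $V>0$ there is $c>0$ with the following property. For any deterministic $M$, $t_j$ and $b_j$, which may depend on $N$, there are curves $f_0=f_{0,N}\in\mathcal U(V)$ such that*

$$E_{f_0}\Pi\{d(f,f_0)\le c\,\epsilon_N\mid y\}\to0,$$

*where we may take*

*(a) $\epsilon_N=\max\{N^{-15/38},M^{-3/2}\}$ in general;*

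*(b) $\epsilon_N=\epsilon_{N,M}$ if $t_j=j/M$, $b_j=1$ and $M\ge N^{5/19}$.*

**Theorem 2.2 (Upper bound).** *Assume Condition E2, $x_i=i/N$ and the same prior with $t_j=j/M$ and $b_j=1$. If $M\ge N^{5/19}$ and $\log M=O(\log N)$, the posterior contracts at rate $\epsilon_{N,M}$.*

For $M=\lceil N^{5/19}\rceil$ we have $\epsilon_{N,M}\asymp N^{-15/38}$. By Theorem 2.1(a), this choice is rate optimal among all deterministic numbers, positions and weights of knots. Table 1 summarises the equally spaced case.

**Table 1.** Worst-case rates for $M$ equally spaced knots, under Condition E2.

| Number of knots | Rate |
|---|---|
| $M\le N^{5/19}$ | no faster than $M^{-3/2}$ |
| $M=\lceil N^{5/19}\rceil$ | exactly $N^{-15/38}$ |
| $N^{5/19}\le M\le N^{1/2}$ | exactly $M^{1/12}N^{-5/12}$ |
| $M\ge N^{1/2}$, polynomial in $N$ | exactly $N^{-3/8}$ |

**Remark 2.1.** A knot at every observation gives only the rate of a linear smoother, and refining that grid does not help. The reason is that one parameter has two tasks. A kink must be affordable anywhere, which calls for many knots and a large $\tau$. The other slope changes then add up to a rough random walk, which calls for few knots or a small $\tau$. Since $15/38<2/5$, even the best compromise misses the minimax rate by a power of $N$.

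## 3. Priors unaffected by unobserved knots

Suppose that the slope changes between consecutive knots are independent, that their laws depend continuously on the spacing alone, and that inserting a knot preserves the joint law at the old knots. These are the defining properties of a Lévy process. We therefore let $L$ in (4) be a Lévy process that does not depend on $N$. Knots are then only the points at which $f$ is recorded, and they have no effect on its posterior.

Let $L$ have Gaussian variance $\varsigma^2$, Lévy measure $\nu$, and drift $\beta$ relative to truncation at one. Throughout this section we assume

$$\int_{|x|>1}|x|^a\,\nu(dx)<\infty\quad\text{for some }a>0.\tag{8}$$

Write $\bar\nu(r)=\nu\{|x|>r\}$ and

$$h(r)=\frac{\varsigma^2}{r^2}+\int\min\Big(1,\frac{x^2}{r^2}\Big)\nu(dx)=\frac1{r^2}\Big\{\varsigma^2+2\int_0^rt\,\bar\nu(t)\,dt\Big\}.\tag{9}$$

We call the prior *rate optimal* on a family of designs if (6) holds with $\epsilon_N=N^{-2/5}$, uniformly over the designs of size $N$ in that family.

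### 3.1. Fixed smoothing parameter

**Theorem 3.1.** *Assume Condition E2, (8) and $\tau=1$. The prior is rate optimal on all designs if Conditions A, B and C hold. Conversely, if it is rate optimal on the regular designs, then all three conditions hold.*

**Condition A.** $\varsigma=0$.

**Condition B.** $0<\liminf_{r\downarrow0}r\bar\nu(r)\le\limsup_{r\downarrow0}r\bar\nu(r)<\infty$.

**Condition C.** $\sup_{0<r<1}\big|\int_{r<|x|\le1}x\,\nu(dx)\big|<\infty$.

These conditions say that $L$ behaves locally like a Cauchy process. They hold for any process without Gaussian part whose Lévy density near zero is $cx^{-2}+O(|x|^{-1})$ with $c>0$. Such priors reach the minimax rate with no tuning and no logarithmic loss. The conditions exclude every stable process of index other than one, the skewed stable processes of index one, and all compound Poisson processes.

### 3.2. Random smoothing parameter

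A prior on $\tau$ enlarges the class of optimal priors, and the next theorem says by how much.

**Theorem 3.2.** *Assume Condition E2, (8) and the prior (5). Let $L$ be symmetric and not identically zero, and suppose that $h(ur)/h(r)\to u^{-\alpha}$ as $r\downarrow0$ for every $u>0$, so that $0\le\alpha\le2$. The prior is rate optimal on the regular designs if and only if $0<\alpha<2$.*

All symmetric stable processes of index below two now qualify. The case $\alpha=2$ contains the Gaussian smoothing spline prior, with or without added jumps. The case $\alpha=0$ contains the compound Poisson priors, which are splines with a Poisson number of free knots. It also contains the variance gamma process, which is the Lévy process with a Laplace increment over unit time.

**Remark 3.1.** The necessity parts of Theorems 3.1 and 3.2 hold under Condition E1 and do not use (8).

## 4. Comments

For the $L_1$ prior with the hyperprior (5), the best deterministic knots are about $N^{5/19}$ equally spaced ones, and even they are polynomially suboptimal. If the quantile curve may have kinks, our results favour changing the prior instead. A slope process of Cauchy type removes the choice of knots and attains the minimax rate.

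Some questions remain. The upper bounds are proved only for ALD errors, and the loss does not measure accuracy inside gaps of the design. The lower bounds concern the whole posterior and make no claim about its mean. The necessity proofs in Section 3 use designs with replicates, so we have not shown that the conditions are necessary on the design $x_i=i/N$ alone. Finally, we have not studied computation or finite-sample performance.

## Appendix 1. Three lemmas

Constants $c,C>0$ may change from line to line and do not depend on $N$, which is taken large. Write $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$. We normalise the flat prior as Lebesgue measure on the plane of linear functions with the norm $\|\cdot\|_N$. Every ball then has finite prior mass.

Let $Q(W,\delta)=\sup_zP(|W-z|\le\delta)$. If $W$ is infinitely divisible and $h_W$ is defined from its law as in (9), then

$$Q(W,\delta)\le C\,h_W(\delta)^{-1/2}\tag{A1}$$

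with an absolute constant (Petrov, 1975, Chapter III).

**Block contrasts.** In a regular design, fix an integer $q\le n/3$ and put $s=q/n$. Cut the design into consecutive blocks of $3q$ distinct points, ignoring any remainder. Let $T_k$ be the mean over the first third of block $k$, minus twice the mean over the second, plus the mean over the last.

The contrast $T_k$ annihilates linear functions. The function $g_k(t)=T_k\{(\cdot-t)_+\}$ is an average of triangles of height $s$ and base $2s$, whose peaks lie in an interval of length $s$. Hence $0\le g_k\le s$, $g_k\ge s/4$ on an interval of length $s/2$, and $g_k$ vanishes outside the open interval $J_k$ spanned by the block. The variables $T_k(X)=\int g_k\,dL$ are independent.

The first lemma adapts the evidence bound of Ghosal and van der Vaart (2007) and the ratio argument of Castillo (2008). Put $\sigma_0=1/E\rho_p(e_1)$, which agrees with Condition E2. Let $R(f,\sigma)$ be the likelihood divided by its value at $(f_0,\sigma_0)$.

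**Lemma A.1.** *Assume Condition E1 and $N\epsilon^2\ge\log N$. With probability at least $1-C/\log N$, we have $\int R\,d\Pi\ge e^{-CN\epsilon^2}\Pi\{B(f_0,\epsilon)\}$. If also $\zeta\le\min(\epsilon,c)$, then*

$$E_{f_0}\Pi\{B(f_0,\zeta)\mid y\}\le\frac C{\log N}+e^{CN\epsilon^2}\,\frac{\Pi\{B(f_0,\zeta)\}}{\Pi\{B(f_0,\epsilon)\}}.\tag{A2}$$

*The constants depend only on $p$, the error law and the prior on $\sigma$.*

**Proof.** Put $z_i=f(x_i)-f_0(x_i)$ and $\Delta(f)=\sum_i\{\rho_p(e_i-z_i)-\rho_p(e_i)\}$. The $i$th term is bounded by $|z_i|$ and is 1-Lipschitz in $e_i$. Its mean $\int_0^{z_i}\{P(e_1\le u)-p\}\,du$ lies in $[0,CH(z_i)]$. So $E\Delta$, $\operatorname{Var}\Delta$ and $\log Ee^{-2\sigma_0\Delta}$ are all at most $CNd^2(f,f_0)$.

Let $\hat\sigma=N/\sum_i\rho_p(e_i)$. With probability $1-O(1/N)$ we have $|\hat\sigma/\sigma_0-1|\le1/4$, and we work on this event. Let $\hat R\le R$ be the likelihood divided by its value at $(f_0,\hat\sigma)$.

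On the interval $\hat\sigma\le\sigma\le\hat\sigma(1+N^{-1/2})$, which has prior mass at least $cN^{-1/2}$, we have $\hat R\ge ce^{-\sigma\Delta}$. By Chebyshev's inequality, the prior average of $\Delta$ over $B(f_0,\epsilon)$ is at most $CN\epsilon^2$ with probability at least $1-C/(N\epsilon^2)$. Jensen's inequality gives the first claim for $\hat R$, and hence for $R$.

On $B(f_0,\zeta)$ we have $|\Delta|\le N\zeta$. For small $\zeta$ this gives

$$\sup_\sigma\hat R=(1+\hat\sigma\Delta/N)^{-N}\le1+e^{-2\sigma_0\Delta}.$$

The right side has mean at most $2e^{CN\zeta^2}$, and (A2) follows by Fubini's theorem. ∎

**Lemma A.2.** *Let $Z$ be a Lévy process, or a process with independent jumps at finitely many fixed times, with $Z(0)=0$. Suppose that for some $0<a\le1$ and all $t\ge0$,*

$$E\sup_{0\le u\le1}|Z(t+u)-Z(t)|^a\le C_0.\tag{A3}$$

*For every $A>0$ and integer $K\ge1$ there is a set $\mathcal G$ of at most $e^{CK}$ functions with the following property. With probability at least $1-e^{-AK}$, the function $F(t)=\int_0^tZ$ is within $C$ of a member of $\mathcal G$, uniformly on $[0,K]$. Here $C$ depends only on $(a,C_0,A)$, and $\mathcal G$ only on $(a,C_0,A,K)$.*

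**Proof.** Put $r=(2C_0)^{1/a}$ and $S_0=0$. Let $S_k$ be the first time after $S_{k-1}$ at which $|Z-Z(S_{k-1})|>r$, capped at $S_{k-1}+1$. Let $m_k=\lfloor Z(S_k)\rfloor-\lfloor Z(S_{k-1})\rfloor$.

Given the past, $S_k-S_{k-1}=1$ with probability at least $1/2$, and $(2+|m_k|)^a$ has mean at most $3+C_0$. By the Cauchy–Schwarz and Jensen inequalities, $e^{-S_k}\prod_{l\le k}(2+|m_l|)^\lambda$ is a supermartingale for some $\lambda=\lambda(a,C_0)>0$. Stop it at the first $S_k\ge K$. Markov's inequality shows that, with probability at least $1-e^{-AK}$,

$$\sum_{k\ge1:\,S_k<K}\log(2+|m_k|)\le(A+2)K/\lambda.\tag{A4}$$

Assume (A4) and put $F_1(t)=\sum_{S_k<K}m_k(t-S_k)_+$. Then $|(F-F_1)'|\le r+1$. Say that $k$ has class $j$ if $2^j\le2+|m_k|<2^{j+1}$. If the cell $[i,i+1)$ contains $n_{ij}$ times of class $j$, round them down to multiples of $4^{-j}/n_{ij}$. Let $F_2$ be $F_1$ with the rounded times.

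On each cell, $\int|F_1'-F_2'|\le\sum_{j\ge1}2^{j+1}4^{-j}=2$. So $F-F_2$ varies by at most $r+3$ on each cell, and it is within $r+4$ of one of $C^K$ integer-valued step functions.

It remains to count the functions $F_2$. Since $\sum_{m\in\mathbb Z}(2+|m|)^{-3}<1/2$, at most $e^{CK}$ integer sequences satisfy (A4), and each has length at most $CK$. There are at most $e^{CK}$ monotone ways to assign their terms to cells. The ordered rounded times of class $j$ in cell $i$ can be chosen in at most $\binom{(4^j+1)n_{ij}}{n_{ij}}\le(2e4^j)^{n_{ij}}$ ways. By (A4), the product of these numbers is at most $e^{CK}$. ∎

**Lemma A.3.** *Assume Condition E2. Let $\epsilon=\epsilon_N$, and let $K$ be an integer with $K\asymp N\epsilon^2$ and $N^{1/5}\le K\le2N^{1/4}$. For some $\tau_N>0$ put $Z(t)=\tau_NL(t/K)/(K\epsilon)$, so that $\tau_NX(x)=\epsilon\int_0^{Kx}Z$. Consider the following conditions.*

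*(a) For every $V$ there is $C$ such that $\Pi\{B(f_0,C\epsilon)\}\ge e^{-CK}$ for all $f_0\in\mathcal U(V)$ and all designs considered.*

*(b) $Z$ satisfies the assumptions of Lemma A.2, with $a$ and $C_0$ free of $N$.*

*(c) $\lim_{\delta\downarrow0}\limsup_N\sup_\gamma Q(\int\gamma\,dZ,\delta)=0$, where $\gamma$ ranges over the continuous functions from $[0,K]$ to $[0,1]$ that are at least $1/24$ on some interval of length $1/12$.*

*If $\tau=\tau_N=1$, then (a) and (b) imply contraction at rate $\epsilon$, uniformly over these designs. If $\tau$ has the prior (5) and the designs are regular, then (a), (b) and (c) imply the same.*

**Proof.** By (a) and Lemma A.1, there is $A$ such that $\int R\,d\Pi\ge e^{-(A-1)K}$ with probability tending to one. We show that the integral over $\{d(f,f_0)>C'\epsilon\}$ is of smaller order when $C'$ is large.

*Step 1: very large curves.* With probability tending to one, $\sum|e_i|\le CN$. If $t=\|f\|_N>N^2$, then $\sum\rho_p(y_i-f(x_i))\ge ct$, so $\sup_\sigma R\le(CN/t)^N$. Given $(\tau,L)$, the least squares line $\ell$ of $f$ has Lebesgue measure as its prior, and $t\ge\|\ell\|_N$. These curves therefore contribute at most $N^4(C/N)^N$. The remaining curves lie in $\{\|\ell\|_N\le N^2\}$, which has prior mass at most $4N^4$.

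*Step 2: large $\tau$.* Suppose that $\tau$ is random and $n\ge3K$. Use $K$ block contrasts with $q=\lfloor n/(3K)\rfloor$. Under the truth, the variables $T_k(y-f_0)$ are independent, with mean zero and variance $O(\epsilon^2)$. For large $C_1$, the event $G$ that at least half of them lie in $[-C_1\epsilon,C_1\epsilon]$ has probability tending to one.

Now let the data come from the model with given $(\ell,\sigma,\tau)$, and with $L$ drawn from its prior. The contrasts are again independent. Each is the sum of an independent term and $(\epsilon\tau/\tau_N)\int\gamma_k\,dZ$, where $\gamma_k=Kg_k(\cdot/K)$ is as in (c). For $\tau>\Lambda\tau_N$, the probability of $G$ is thus at most

$$2^K\sup_\gamma Q\Big(\int\gamma\,dZ,\ C_1/\Lambda\Big)^{K/2}.$$

By (c), this is at most $e^{-AK}$ for a large constant $\Lambda$. By Fubini's theorem, the expected contribution of these $\tau$ on $G$ is at most $4N^4e^{-AK}$.

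*Step 3: covering.* A *cell* is a set $\{f:\max_i|f(x_i)-g(x_i)|\le r\}$ with $r=C\epsilon$. We claim that what remains can be covered, up to prior mass $4N^4e^{-AK}$, by $e^{o(N)}$ cells whose centres satisfy

$$\sum_ge^{-\lambda Nd^2(g,f_0)}\le e^{C_\lambda K}\quad\text{for every }\lambda>0.\tag{A5}$$

The uncovered part is then negligible, because $ER=1$.

If $\tau=1$ or $n\ge3K$, apply Lemma A.2 to $(\tau/\tau_N)Z$ for $\tau\le\Lambda\tau_N$. One set $\mathcal G$ serves for all these $\tau$. For each member, the possible linear parts lie in a disc of radius $N^2+1$, and a net of mesh $\epsilon/\sqrt N$ in that disc has at most $N^C$ points. This gives $e^{CK}$ cells.

If $\tau$ is random and $n<3K$, use centres with $g-f_0\in(\epsilon\mathbb Z)^n$ at the design points. Only $e^{O(K\log N)}$ are needed. Since $w\epsilon^2\ge c$, the sum in (A5) is at most $(\sum_{k\in\mathbb Z}e^{-c\lambda|k|})^n$.

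*Step 4: one cell.* Let $I(g)$ be the integral of $R$ over all $\sigma$ and over the remaining curves in the cell with centre $g$. We bound $E\sqrt{I(g)}$, as in Le Cam (1986) and Walker (2004). By successive conditioning, the Hellinger affinity between a product law and a mixture of product laws is at most the product, over coordinates, of the largest affinity with a one-dimensional mixture.

The largest probability that (3) gives to an interval of length $l$ is $1-e^{-p(1-p)\sigma l}$, attained on $z+[-pl,(1-p)l]$. Consider a mixture of these laws with locations in an interval of length $2r\to0$. If all its components have $\sigma<\sigma_0/2$, or all have $\sigma>2\sigma_0$, it is therefore at total variation distance at least $c$ from the true law. These two ranges contribute at most $N^Ce^{-cN}$.

Cover $[\sigma_0/2,2\sigma_0]$ by $O(N)$ intervals $[\sigma,\sigma(1+1/N)]$. On each, the likelihood is at most $e$ times its value at the left end, so we may fix $\sigma$. Put $z=g(x_i)-f_0(x_i)$. Let $\phi$ be the density (3) with parameters $(z,\sigma)$, and let $\varrho$ be its affinity with the error law. The two distribution functions differ at $z$ by at least $c\min(|z|,1)$, and the exponential tails give $\varrho\le Ce^{-c|z|}$. Hence $\varrho\le e^{-cH(z)}$.

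A mixture over locations within $r$ of $z$ has density $\phi(1+\xi)$, with $|\xi|\le Cr$ and $\int\xi\phi=0$. By $\sqrt{1+\xi}\le1+\xi/2$ and the Cauchy–Schwarz inequality, its affinity with the error law is at most

$$\varrho+Cr\min\{\varrho,\sqrt{1-\varrho^2}\}\le\varrho^{1/2}e^{Cr^2}.$$

Altogether,

$$E\sqrt{I(g)}\le N^C\{e^{CK-cNd^2(g,f_0)}+e^{-cN}\}.$$

By (A5), the sum of these bounds over the cells that meet $\{d(f,f_0)>C'\epsilon\}$ is at most $e^{-AK}$ for large $C'$. By Markov's inequality, those cells contribute at most $e^{-AK}$ with probability tending to one. ∎

## Appendix 2. Proof of Theorem 2.1

Put $\zeta=c_*\epsilon_N$ and $D=N\zeta^2$, with $c_*$ to be chosen small. The other constants in this proof do not depend on $c_*$. Use block contrasts with $q=\lceil N(32\zeta/V)^{2/3}\rceil$, so that $s\asymp\zeta^{2/3}$.

Let $J$ be the block interval that minimises $\sum_{t_j\in J}b_j^2$. Call the minimum $v$ and the corresponding contrast $T$. Choose $t^*$ so that $f_0(x)=V(x-t^*)_+$ satisfies $T(f_0)\ge Vs/4$.

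For $f\in B(f_0,\zeta)$, Jensen's inequality bounds the mean of $|f-f_0|$ over the block by $\zeta/\sqrt{3s}$. So $|T(f-f_0)|\le4\zeta/\sqrt s\le Vs/8$, and

$$T(f)\ge Vs/8\quad\text{on }B(f_0,\zeta).\tag{A6}$$

If $v=0$, then $T(f)=0$ under the prior and the ball has posterior mass zero. This proves (a) when $M\le N^{5/19}$, because there are then more than $M$ blocks for small $c_*$. From now on $v>0$, and $\epsilon_N$ is $N^{-15/38}$ in case (a) and $\epsilon_{N,M}$ in case (b).

Let $\Pi_\tau$ be the prior given $\tau$. We show that for any $A>0$, if $c_*$ is small enough, then

$$\Pi_\tau\{B(f_0,\zeta)\}\le e^{-AD}\,\Pi_\tau\{B(0,2001\zeta)\}\quad\text{for every }\tau>0.\tag{A7}$$

Write $u_j=\sqrt{2\omega_j}\,\xi_j$, with independent standard exponential $\omega_j$ and standard normal $\xi_j$. Put $m(\omega)=\Pi_\tau\{B(0,\zeta)\mid\omega\}$. By Anderson's inequality, $m$ is non-increasing in each $\omega_j$. From the form of the normal density, $\sqrt{\omega_j}\,m(\omega)$ is non-decreasing in $\omega_j$.

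*Step 1: the cost of a kink.* We use a shifted ball bound of the type in Kuelbs et al. (1994). Fix $\omega$ and let $Y=\sum_{t_j\in J}b_j^2\omega_j$. The set $\mathcal C$ of $(\theta,\xi)$ with $f\in B(f_0,\zeta)$ is convex. Every midpoint of a point of $\mathcal C$ and a point of $-\mathcal C$ gives a curve in $B(0,\zeta)$.

The contrast $T(f)$ is a linear form in $\xi$ with squared norm at most $2\tau^2s^2Y$. By (A6), two such points therefore satisfy $|\xi-\xi'|^2\ge V^2/(32\tau^2Y)$. The normal density at their midpoint is $e^{|\xi-\xi'|^2/8}$ times the geometric mean of its values at $\xi$ and $\xi'$. The Prékopa–Leindler inequality gives

$$\Pi_\tau\{B(f_0,\zeta)\mid\omega\}\le\exp\{-V^2/(256\tau^2Y)\}\,m(\omega).$$

The first factor increases in $\omega$ and the second decreases. By Harris's inequality for independent variables, the mean of the product is at most the product of the means.

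Let $b_*=\max_{t_j\in J}b_j$. For $0<\lambda\le1/(2b_*)$ we have $V^2/(256\tau^2Y)\ge\lambda V/(8\tau)-\lambda^2Y$ and $Ee^{\lambda^2Y}\le e^{2\lambda^2v}$. Taking $\lambda=\min\{1/(2b_*),V/(32\tau v)\}$ gives

$$\Pi_\tau\{B(f_0,\zeta)\}\le\exp\Big\{-c\min\Big(\frac1{\tau b_*},\frac1{\tau^2v}\Big)\Big\}\Pi_\tau\{B(0,\zeta)\}.\tag{A8}$$

*Step 2: the cost of roughness.* Let $K=\lceil40AD\rceil$. Cut $[0,1]$ into $K$ equal intervals, and each interval into five equal parts. Since $Ks\le CAN\zeta^{8/3}\le CAc_*^{8/3}$ is small, each part contains at least $1/(30Ks)$ blocks. Hence $\sum b_j^2\ge v/(30Ks)$ on each part.

Let $P^*$ be the law of $\omega$ reweighted by $m(\omega)$. The monotonicity of $\sqrt{\omega_j}\,m(\omega)$ gives $P^*(\omega_j\le\delta)\le C\sqrt\delta$. Call an interval *good* if $\sum b_j^2\omega_j\ge\delta v/(60Ks)$ on each of its parts 1, 3 and 5. A part can fail this only if the knots with $\omega_j\le\delta$ carry half of its $\sum b_j^2$, which has $P^*$-probability at most $2C\sqrt\delta$. For a small absolute constant $\delta$, at least half of the intervals are therefore good with $P^*$-probability at least $1/2$. Fix such an $\omega$.

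On a good interval, let $\mu_l$ be the probability measure on the knots of part $l$ with masses proportional to $b_j^2\omega_j$. Choose $\kappa\in[1/5,4/5]$ so that $\kappa\mu_1+(1-\kappa)\mu_5$ has the same mean as $\mu_3$, and put

$$\varphi(x)=K\int(x-t)_+\,d\{\kappa\mu_1-\mu_3+(1-\kappa)\mu_5\}(t).$$

This bump vanishes outside the interval, satisfies $|\varphi|\le1$, and is at least $1/50$ on the right half of part 2.

By the Varshamov–Gilbert bound, there are at least $2^{K/16}$ sets of good intervals, any two of which differ in at least $K/16$ intervals. For each set, let $g$ be $2000\zeta$ times the sum of its bumps. Two such functions have squared distance at least $(40\zeta)^2/(16\cdot20)>4\zeta^2$. The balls $B(g,\zeta)$ are thus disjoint subsets of $B(0,2001\zeta)$.

Adding $g$ to $f$ shifts $\xi$ by a vector of squared length at most $CK\cdot\zeta^2K^3s/(\tau^2v)$. This is at most $K/50$ if

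$$\tau^2v\ge C_2\,\zeta^2K^3s\tag{A9}$$

for a suitable constant $C_2$. Shifting a symmetric set by a vector of length $l$ multiplies its Gaussian measure by at least $e^{-l^2/2}$. So each of our balls has conditional mass at least $e^{-K/100}m(\omega)$. Summing over the balls and averaging over $\omega$, we obtain under (A9)

$$\Pi_\tau\{B(0,2001\zeta)\}\ge\tfrac12\,2^{K/16}e^{-K/100}\,\Pi_\tau\{B(0,\zeta)\}\ge e^{AD}\,\Pi_\tau\{B(0,\zeta)\}.$$

Together with (A8), this proves (A7) when (A9) holds.

*Step 3: the remaining $\tau$.* If (A9) fails, then with constants depending on $A$,

$$D\tau^2v\le C(N\zeta^{8/3})^4,\qquad(D\tau b_*)^2\le CN^5\zeta^{12}\,s\,b_*^2/v.$$

The first bound is at most $Cc_*^{32/3}$. In case (a) we use $b_*^2\le v$, and the second bound is at most $CN^5\zeta^{38/3}=Cc_*^{38/3}$. In case (b), $b_*=1$ and $v\ge\max(1,2sM-1)\ge sM$, so it is at most $CN^5\zeta^{12}/M\le Cc_*^{12}$. For small $c_*$, (A8) now gives (A7).

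*Step 4: integrating over $\tau$.* The prior of $(\theta,u)$ is log-concave, and $B(f_0,\zeta)+B(0,2001\zeta)\subset B(f_0,2002\zeta)$. The sum of the curves with parameters $(\theta,u,\tau)$ and $(\theta',u',\tau)$ has parameters $(\theta+\theta',(u+u')/2,2\tau)$. The Prékopa–Leindler inequality and (A7) give

$$\Pi_{2\tau}\{B(f_0,2002\zeta)\}\ge4\big[\Pi_\tau\{B(f_0,\zeta)\}\,\Pi_\tau\{B(0,2001\zeta)\}\big]^{1/2}\ge4e^{AD/2}\,\Pi_\tau\{B(f_0,\zeta)\}.$$

The density (5) satisfies $\pi(2\tau)\ge\pi(\tau)/4$. Hence $\Pi\{B(f_0,2002\zeta)\}\ge e^{AD/2}\Pi\{B(f_0,\zeta)\}$. For large $A$, the theorem follows from (A2) with $\epsilon=2002\zeta$. ∎

## Appendix 3. Proof of Theorem 2.2

Apply Lemma A.3 with $\epsilon=\epsilon_{N,M}$, $K=\lceil N\epsilon^2\rceil$ and $\tau_N=\epsilon K^{3/2}M^{-1/2}$. Then $Z$ has jumps $\sqrt{K/M}\,u_j$ at spacing $K/M\to0$. Condition (b) follows from Doob's inequality. Each $\int\gamma\,dZ$ in (c) is log-concave with variance bounded below, so its density is uniformly bounded and (c) holds.

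To prove (a), let $\tau\in[\tau_N,2\tau_N]$. This interval has prior mass at least $N^{-C}$. By Lemma A.2, $\tau X$ lies in some uniform ball of radius $C\epsilon$ with probability at least $e^{-CK}$. By Anderson's inequality,

$$P(\|\tau X\|_\infty\le C\epsilon)\ge e^{-CK}.\tag{A10}$$

Let $\mu$ represent $f_0$ as in (2), and let $k\ge0$ be an integer with $r=(k+1)/M\ge1/N$. Split each mass of $\mu$ between the two adjacent points of $M^{-1}\mathbb Z$, preserving its mean. Then spread each part evenly over the $2k+1$ nearest grid points. The resulting masses $v_j$ satisfy $\sum|v_j|\le V$ and $\sum v_j^2\le V^2/(2k+1)$.

This operation changes $f_0(x)$ by at most $r|\mu|([x-r,x+r])$. Grid points outside $(0,1]$ contribute only linear functions on $[0,1]$. So, up to a linear function, $g=\sum_{j=1}^Mv_j(\cdot-j/M)_+$ satisfies $\|g-f_0\|_N^2\le3V^2r^3$.

If $M\le N^{1/2}$, take $k=0$. Then $r^{3/2}\le\epsilon$, because $M\ge N^{5/19}$, and $\tau_N\asymp1/K$. Shifting each $u_j$ by $v_j/\tau$ lowers their joint density by a factor of at most $e^{V/\tau}\le e^{CK}$.

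If $M>N^{1/2}$, take $k=\lfloor M/K\rfloor$. Then $r^{3/2}\le C\epsilon$ and $\tau_N^2\asymp1/M$, so $\sum(v_j/\tau)^2\le CK$. The likelihood ratio of a Laplace law shifted by $t$ has second moment $(2e^{|t|}+e^{-2|t|})/3\le e^{Ct^2}$. By the Cauchy–Schwarz inequality, the shift turns a set of probability $P$ into one of probability at least $P^2e^{-CK}$.

In both cases (A10) gives $P(\|\tau X-g\|_\infty\le C\epsilon)\ge e^{-CK}$. Letting the linear part range over a disc of radius $\epsilon$ proves (a). ∎

## Appendix 4. Proof of sufficiency in Theorems 3.1 and 3.2

Apply Lemma A.3 with $K=\lceil N^{1/5}\rceil$, $\epsilon=K^{-2}$ and $\tau_N=1/(Kr_K)$. In Theorem 3.1 take $r_K=1/K$ and put $\alpha=1$. In Theorem 3.2 define $r_K$ by $h(r_K)=K$. Then $Z(t)=L(t/K)/r_K$ has Lévy measure $\nu_K=K^{-1}\nu(r_K\,\cdot)$.

*Step 1: properties of $Z$.* There are $\lambda\in(0,1)$ and $r_0>0$ such that

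$$\min\{\nu((\lambda r,r]),\ \nu([-r,-\lambda r))\}\ge c\,h(r),\qquad r\le r_0.\tag{A11}$$

Indeed, under Conditions A and B we have $h(r)\asymp1/r$. Integration by parts gives $\int_{\lambda r<|x|\le r}|x|\,d\nu\ge c\log(1/\lambda)-C$. By Condition C, the contributions of the two signs differ by a bounded amount. Both exceed one for small $\lambda$, which gives (A11).

In Theorem 3.2, $\alpha<2$ forces $\varsigma=0$. The monotone density theorem applied to (9) gives $\bar\nu\sim(1-\alpha/2)h$ (Bingham et al., 1987). Then (A11) holds with $\lambda=1/2$, by symmetry and because $\alpha>0$.

Put $U=r_0/r_K$. As $h(r_K)\asymp K$ and $r^2h(r)$ is non-decreasing, we have $U\ge c\sqrt K$ and

$$\nu_K(\pm(\lambda u,u])\ge cu^{-2},\qquad1\le u\le U.\tag{A12}$$

Decrease $r_0$ if necessary. Then $\nu_K\{|x|>u\}\le Cu^{-\alpha/2}$ for $1\le u\le U$, by Condition B or by Potter's bounds for regularly varying functions. Take $a<\alpha/2$ in (8). Since $r_K^{-a}\le CK$, it follows that $\int\min(x^2,|x|^a)\,d\nu_K\le C$. The drift of $Z$ is bounded, by Condition C or by symmetry.

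Write $Z=Y+Z_0$, where $Y$ collects the jumps larger than one in absolute value. The rate of $Y$ is bounded, and $Z_0$ is an independent process with bounded drift and variance. These bounds give (A3), which is condition (b). They also give a constant $C_1$ such that $Z_0$ moves by at most $C_1$ during a unit interval with probability at least $1/2$.

In Theorem 3.2, $\nu_K\{|x|>24\delta\}\to(1-\alpha/2)(24\delta)^{-\alpha}$, so (c) follows from (A1). Also, $[\tau_N,2\tau_N]$ has prior mass at least $K^{-C}$.

It remains to prove (a). It suffices to show that

$$P\Big\{\sup_{t\le K}\Big|\int_0^t(Z-\psi)\Big|\le C\Big\}\ge e^{-CK}\tag{A13}$$

whenever $\psi(0)=0$ and $\psi$ has variation at most $KV$. We then take $\psi(t)=(\tau_N/\tau)K\mu((0,t/K])$ and let the linear part range over a disc of radius $\epsilon$.

*Step 2: a step function.* We use a partition in the manner of Birman and Solomyak (1967). Let $v_i$ be the variation of $\psi$ inside the cell $[i,i+1)$, and let $k_i=\lceil\sqrt{1+v_i}\rceil$. Cut the cell into at most $2k_i$ pieces, each of length at most $1/k_i$ and with interior variation at most $v_i/k_i$. Replace $\psi$ by its mean on each piece, and round the breakpoints to multiples of $1/\lceil1+v_i\rceil$.

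The result $\tilde\psi$ satisfies $|\int_i^t(\tilde\psi-\psi)|\le2$ on each cell. With $\tilde\psi(0-)=0$, its total variation is at most $KV$. Put

$$m_i=\lceil2+v_i+|\tilde\psi(i)-\tilde\psi(i-)|\rceil,\qquad\text{so that }\sum_im_i\le CK.$$

*Step 3: steering the process.* Put $D_i=\int_0^i(Z-\psi)$. For a large constant $\Lambda$, suppose that

$$|D_i|\le\Lambda,\qquad|Z(i)-\tilde\psi(i-)|\le2\Lambda.\tag{A14}$$

This holds at $i=0$. On cell $i$ we aim $Z$ at $\tilde\psi-D_i$, which cancels the accumulated error. Define the gap

$$G(t)=\tilde\psi(t)-D_i-Z(i)-\{Y(t)-Y(i)\}.$$

We require that $Z_0$ moves by at most $C_1$ on the cell, and that $Y$ jumps exactly as follows. During the first $1/(8m_i)$ units of time of each piece, and as long as $|G|>1/\lambda$, it makes a jump with the sign of $G$ and with size in $(\lambda u,u]$, where $u=\min(|G|,U)$.

Each such jump either multiplies $|G|$ by at most $1-\lambda$ or reduces it by at least $\lambda U$. The absolute gaps at the starts of the pieces sum to at most $3\Lambda+m_i+2k_i/\lambda$. Since $m_i\le CK\le CU^2$, the number of jumps is at most $n_i=\lceil C\sqrt{m_i}\log m_i\rceil$.

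Give each jump its own time slot of length $1/(8m_in_i)$. By (A12) and the independence of increments, the requirements have conditional probability at least

$$c\,\{c/(m_i^3n_i)\}^{n_i}\ge e^{-Cm_i}.$$

When they are met,

$$\int_i^{i+1}|Z-\tilde\psi+D_i|\le C_1+\frac1\lambda+\frac{3\Lambda+m_i+2k_i/\lambda}{8m_i}\le\Lambda-2,$$

provided that $\Lambda$ is large. Hence $|D_{i+1}|\le\Lambda$, and $|\int_0^t(Z-\psi)|\le2\Lambda$ throughout the cell. At the end of the cell, $|Z-\tilde\psi|\le C_1+1/\lambda+\Lambda\le2\Lambda$. So (A14) holds at $i+1$. Multiplying the conditional probabilities over the cells gives (A13). ∎

## Appendix 5. Proof of necessity in Theorems 3.1 and 3.2

Assume Condition E1 and rate optimality on the regular designs. Let $C_*$ be the constant in (6) for $V=1$.

*Step 1: contraction forces prior mass.* Fix a large multiple $n$ of 12. Consider the regular designs with $n$ points and $N_l=2^ln$ observations, $l\ge0$. Neither $d$ nor the prior depends on $l$.

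Put $\zeta_l=C_*N_l^{-2/5}$. Let $\zeta_{-1}$ be a constant so large that $\Pi\{B(f_0,\zeta_{-1})\}\ge1$ for all $f_0\in\mathcal U(1)$. For large $n$, the expected posterior mass of $B(f_0,\zeta_l)$ in design $l$ is at least $3/4$. So (A2) gives

$$\Pi\{B(f_0,\zeta_l)\}\ge\tfrac12e^{-CN_l\zeta_{l-1}^2}\,\Pi\{B(f_0,\zeta_{l-1})\}.$$

The exponent is $O(n)$ for $l=0$ and $O(N_l^{1/5})$ for $l\ge1$. Multiply these inequalities up to the first $l$ with $\zeta_l\le n^{-2}/17$, for which $N_l=O(n^5)$. We obtain

$$\Pi\{B(f_0,n^{-2}/17)\}\ge e^{-Cn}\quad\text{for all }f_0\in\mathcal U(1).$$

Let $W_k=n^2T_k$, $k\le n/3$, be the scaled block contrasts with $q=1$. On the last ball, $d$ coincides with the distance $\|\cdot\|_N$, so $\sum_k\{W_k(f)-W_k(f_0)\}^2\le6n/17^2\le n/48$. Also, the linear part is confined to a disc of area less than one. Therefore, for each $n$ and $f_0$, some value of $\tau$ satisfies

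$$P\Big[\sum_k\{W_k(\tau X)-W_k(f_0)\}^2\le n/48\Big]\ge e^{-Cn}.\tag{A15}$$

In Theorem 3.1 this value is one. Put $r=1/(n\tau)$ and $\chi(u)=(1-|u-1|)_+$. The variables $W_k(\tau X)$ are independent copies of the infinitely divisible variable $W=r^{-1}\int\chi(nt)\,dL(t)$. Since $\chi^2h(r)\le h(r/\chi)\le h(r)$,

$$h_W(1)=\frac1n\int_0^2h\{r/\chi(u)\}\,du\asymp\frac{h(r)}n.$$

*Step 2: the scale of the jumps.* Suppose that $W_k(f_0)=1$ for at least $n/6$ indices, as is the case for $f_0=x^2/2$. On the event in (A15), at least $n/12$ of these indices have $|W_k(\tau X)-1|\le1/2$. A union bound over sets of indices gives

$$P(|W-1|\le1/2)\ge c.\tag{A16}$$

Likewise $P(|W+1|\le1/2)\ge c$, by using $-x^2/2$ in Theorem 3.1 and by symmetry in Theorem 3.2.

By (A1), $h_W(1)\le C$. Conversely, removing the jumps larger than one and using Chebyshev's inequality shows that $W$ is within $1/4$ of a constant with probability at least $1-17h_W(1)$. Such an interval misses one of the two intervals above, so $h_W(1)\ge c$. Thus

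$$cn\le h(r)\le Cn,\tag{A17}$$

and in particular $r\to0$.

*Step 3: Theorem 3.1.* Here $r=1/n$, and the monotonicity of $h$ gives $h(r)\asymp1/r$ as $r\downarrow0$. This implies Condition A and $\bar\nu(r)\le C/r$. By (9), $cr\le r^2h(r)\le2C\lambda r+r^2\bar\nu(\lambda r)$ for $0<\lambda<1$. Taking $\lambda$ small completes Condition B.

Put $\beta_n=\beta-\int_{1/n<|x|\le1}x\,d\nu$. Then $W-\beta_n$ is the sum of a centred variable with bounded variance and a compound Poisson variable with bounded rate and tight jump sizes. So it is tight, and (A16) shows that $\beta_n$ is bounded. Since $\int_{r<|x|\le2r}|x|\,d\nu\le C$, Condition C follows.

*Step 4: Theorem 3.2 with $\alpha=0$.* Here $\varsigma=0$. For fixed $\Lambda$, slow variation and (A17) give

$$\tfrac34(\Lambda r)^{-2}\int_{|x|\le\Lambda r}x^2\,d\nu\le h(\Lambda r)-h(2\Lambda r)=o(n).$$

The jumps of size at most $\Lambda r$ therefore contribute $o_P(1)$ to $W$.

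If there are larger jumps in $[0,2/n]$, their times are independent and uniform. Condition on everything except one such time $t$. Since $\chi(nt)$ is uniform on $[0,1]$, the conditional probability of $|W-1|\le1/2$ is at most $1/\Lambda$. Hence $P(|W-1|\le1/2)\le1/\Lambda+o(1)$, which contradicts (A16) for large $\Lambda$.

*Step 5: Theorem 3.2 with $\alpha=2$.* Fix $v\ge2$. Let $f_0$ be piecewise linear, with kinks of size $1/n$ at the centres of $n/6$ blocks and kinks of size $v/n$ at the centres of $\lfloor n/(6v)\rfloor$ other blocks. Then $f_0\in\mathcal U(1)$, and (A15) and (A17) hold with constants free of $v$.

On the event in (A15), at least $n/(24v)$ indices have $W_k(\tau X)\ge v/2$ when $n$ is large. A union bound gives

$$P(W\ge v/2)\ge e^{-Cv}.\tag{A18}$$

By (9), $\tfrac34r^2\bar\nu(r)\le r^2h(r)-(r/2)^2h(r/2)=o\{r^2h(r)\}$. So for each $\delta>0$, the probability of a jump larger than $\delta r$ in $[0,2/n]$ tends to zero.

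Let $W'$ be $W$ with these jumps removed, where $\delta\le1$. It is centred, and by (A17) its variance is at most a constant $C_3$ free of $v$ and $\delta$. Hence $Ee^{\lambda W'}\le e^{C_3\lambda^2}$ for $0<\lambda\le1/\delta$. Taking $\lambda=v/(4C_3)$ and $\delta$ small, we get

$$\limsup_nP(W\ge v/2)\le e^{-v^2/(16C_3)}.$$

For large $v$ this contradicts (A18). ∎

## References

Agapiou, S., & Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Annals of Statistics*, 52.

Agapiou, S., Castillo, I., & Egels, P. (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

Agapiou, S., Dashti, M., & Helin, T. (2021). Rates of contraction of posterior distributions based on p-exponential priors. *Bernoulli*, 27.

Agapiou, S., & Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30.

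Bingham, N. H., Goldie, C. M., & Teugels, J. L. (1987). *Regular variation*. Cambridge University Press.

Birman, M. S., & Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Cai, Z., & Sun, D. (2021). Bayesian analysis for quantile smoothing spline. *Statistical Theory and Related Fields*, 5.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2.

Castillo, I., Schmidt-Hieber, J., & van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics*, 43.

Chada, N. K., Lasanen, S., & Roininen, L. (2019). Posterior convergence analysis of α-stable sheets. arXiv:1907.03086.

Donoho, D. L., & Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26.

Faulkner, J. R., & Minin, V. N. (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. *Bayesian Analysis*, 13.

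Ghosal, S., & van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35.

Hosseini, B. (2017). Well-posed Bayesian inverse problems with infinitely divisible and heavy-tailed prior measures. *SIAM/ASA Journal on Uncertainty Quantification*, 5.

Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica*, 46.

Koenker, R., Ng, P., & Portnoy, S. (1994). Quantile smoothing splines. *Biometrika*, 81.

Kuelbs, J., Li, W. V., & Linde, W. (1994). The Gaussian measure of shifted balls. *Probability Theory and Related Fields*, 98.

Lassas, M., & Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems*, 20.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. Springer.

Madrid Padilla, O. H., & Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika*, 109.

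Markkanen, M., Roininen, L., Huttunen, J. M. J., & Lasanen, S. (2019). Cauchy difference priors for edge-preserving Bayesian inversion. *Journal of Inverse and Ill-posed Problems*, 27.

Petrov, V. V. (1975). *Sums of independent random variables*. Springer.

Reiß, M., & Schmidt-Hieber, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Annals of Statistics*, 48.

Thompson, P., Cai, Y., Moyeed, R., Reeve, D., & Stander, J. (2010). Bayesian nonparametric quantile regression using splines. *Computational Statistics and Data Analysis*, 54.

Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *Journal of the Royal Statistical Society, Series B*, 40.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32.

Yu, K., & Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics & Probability Letters*, 54.
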